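\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cE}{\mathcal{E}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cO}{\mathcal{O}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cT}{\mathcal{T}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}\newcommand{\cX}{\mathcal{X}}\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\FF}{\mathbb{F}}\newcommand{\VV}{\mathbb{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
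\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}
\newcommand{\err}{\mathrm{err}}

\title{The Worst-Case Error of Sequential Extraction\\ in Boosted Tensor Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The boosted tensor regression of He et al.\ builds a coefficient tensor one unit-rank term at a time, fitting each term to the current residual under an elastic net penalty. We determine the worst-case relative error of this strategy, up to constant factors in the exponent, for any fixed order $N\ge3$, ridge weight $\alpha>0$ and rank bound $R\ge400$. The setting is idealized: there is no noise, the solver is exact, and the $\ell_1$ weight is validated on folds with a common Gram operator. If that operator is within a small $\delta$ of the identity, the worst error after $t\ge1/\delta$ terms is $t^{-\Theta(1)}\delta^{\Theta(\log\log t)}$. If its rank-$k$ isometry constants are at most $\sqrt{k/\rho}$, the worst error at the best stopping time is $\rho^{-\Theta(\log\log\rho)}$, so exact recovery can fail however large $\rho$ is. The lower bounds use a coefficient with at most $400$ nonzero entries and specially constructed designs, on which the procedure writes ever larger matrix multiplication tensors into its own residual.
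\end{abstract}

\section{Introduction}

Tensor regression predicts a scalar $y$ from an array $\cX$ through the inner product $\ip{\cX}{\cW}$, and usually assumes that $\cW$ has low CP rank \citep{zhou}. Fitting all the rank-one components jointly is difficult. He et al.\ \citep{he} therefore extract them in turn. With $y_r^i$ denoting the residuals left by the first $r-1$ terms, their $r$th term solves
\begin{equation}\label{eq:step}
\min_{\mathrm{rank}(\cW)\le1}\ \frac1M\sum\nolimits_{i=1}^M\big(y_r^i-\ip{\cX^i}{\cW}\big)^2+\lambda_r\|\cW\|_1+\alpha\|\cW\|_F^2 ,
\end{equation}
where $\alpha>0$ is fixed and $\lambda_r$ is tuned, for instance by cross validation. Their SURF algorithm traces a solution path of \eqref{eq:step}, and their convergence theorem concerns this single subproblem. It leaves open how well the sum of the terms approximates the true coefficient, even if every subproblem is solved perfectly.

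Several lines of work bear on this question. Chen et al.\ \citep{chen} bound the statistical error of sequential extraction, and Vandchali et al.\ \citep{vandchali} study the propagation of solver errors. Both treat matrices with a design that acts on one mode, where exact unpenalized extraction terminates by the Eckart--Young theorem. For directly observed tensors, subtracting a best rank-one approximation can raise the rank \citep{stegeman}, but it is stable near symmetric orthogonally decomposable tensors \citep{mu}. For strongly convex losses, greedy rank-one fitting converges geometrically at a rate that depends on the dimension \citep{cances}. Matching pursuit has a dimension-free polynomial rate \citep{devore}, and Klusowski and Siegel \citep{klusowski} obtain its sharp exponent by constructing a bad dictionary. None of these results settles the case of a bounded-rank tensor, the rank-one dictionary and a nearly orthogonal design.

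In this paper we give matching bounds for that case, with noiseless data and the validation rule of Section~\ref{sec:model}. For a design within $\delta$ of orthogonal, $t$ terms gain the factor $\delta$ only $\Theta(\log\log t)$ times in the worst case, and what remains is a polynomial rate whose exponent stays bounded as $\delta\to0$ (Theorem~\ref{thm:rate}). Under restricted isometry alone there is an error floor, and a true component may never be selected (Theorem~\ref{thm:floor}). To our knowledge both laws are new. The cause is a gap specific to order three and higher: the matrix multiplication tensor has rank at most $7^p$ \citep{strassen}, while a greedy method sees $8^p$ separate components in it \citep{derksen}. We also show that, for sparse coefficients and sufficiently good designs, holding $\lambda_r$ at half its maximal value restores geometric convergence (Proposition~\ref{prop:rescue}). In our examples the $\ell_1$ penalty would thus prevent the failure, and validation switches it off.

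\section{Preliminaries on Tensors}

Tensors are real, have order $N$, and are written in calligraphic letters. The tensor product is $\circ$, and rank means CP rank. Unless called absolute, the positive constants $c,C$ may depend on $N$, $\alpha$ and the rank bound $R$. They never depend on the side lengths.

\begin{definition}[Atoms and Norms]
An atom is a rank-one tensor of unit Frobenius norm. The spectral norm $\spn{\cY}$ is the maximum of $\ip{\cY}{\cX}$ over atoms $\cX$. The nuclear norm $\|\cY\|_*$ is the least total Frobenius norm of rank-one terms summing to $\cY$.
\end{definition}
These two norms are dual, and $\spn{\cdot}\le\|\cdot\|_F\le\|\cdot\|_*$.

\begin{definition}[Boxes]
A box is a tensor product of subspaces, called its sides, one for each mode. Two boxes are separated if their sides are orthogonal in each of the modes $1,2,3$. Two tensors are separated if they lie in separated boxes. The join of several boxes is the smallest box containing them.
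\end{definition}
By Cauchy--Schwarz, the projections of an atom onto pairwise separated boxes have norms summing to at most one. Each projection has rank at most one.

\begin{definition}[Blocks]
A block is a sum $\sum_e w_e\cA_e$ of atoms with positive weights, such that atoms of equal weight are separated and
\begin{equation}\label{eq:block}
\sum\nolimits_e|\ip{\cA_e}{\cX}|\le1\quad\text{for every atom }\cX .
\end{equation}
\end{definition}
Condition \eqref{eq:block} is the 2-orthogonality of Derksen \citep{derksen}, who verified it for matrix multiplication. It makes the atoms orthonormal. A sum of separated blocks is again a block.

\begin{lemma}\label{lem:block}
Let $N=3$, and let $\cS$ be a block with largest weight $w$.
\begin{itemize}
\item[(a)] If $\cY$ is separated from $\cS$ and $\spn{\cY}<w$, then $\spn{\cS+\cY}=w$. This value is attained exactly at the heaviest atoms of $\cS$.
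\item[(b)] Let $\mathbf u_e$ be the unit factors of the atoms in one mode, and let $\mathbf f_e$ be orthonormal vectors orthogonal to all of them. For any real $x$, replacing every $\mathbf u_e$ by $\mathbf u_e+x\mathbf f_e$ gives a block with weights $w_e\sqrt{1+x^2}$.
\item[(c)] For any integer $p\ge1$ and any $\beta>1$, some block with $8^p$ atoms and weights in $[1,\beta]$ is a sum of $7^p$ rank-one terms of norm at most $\beta7^p$.
\end{itemize}
\end{lemma}

\section{Sequential Unit-Rank Tensor Regression}\label{sec:model}

\subsection{Model Formulation}

The responses are $y^i=\ip{\cX^i}{\cW^\star}$, where $\cW^\star\ne0$. The design enters through its Gram operator $\bQ\cW=M^{-1}\sum_i\ip{\cX^i}{\cW}\cX^i$. Put $\bH=\bQ-\bI$ and $\|\cW\|_Q^2=\ip{\cW}{\bQ\cW}$. The isometry constant $\delta_k$ is the least number such that $|\ip{\cW}{\bH\cW}|\le\delta_k\|\cW\|_F^2$ whenever $\mathrm{rank}(\cW)\le k$. We consider two classes of designs:
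\[
\text{$\delta$-orthogonal:}\ \ \|\bH\|_{\mathrm{op}}\le\delta;\qquad\qquad
\text{$\rho$-isometric:}\ \ \delta_k\le\sqrt{k/\rho}\ \text{ for }1\le k\le\rho .
\]
The second class is modeled on Gaussian designs with, up to logarithms, $\rho$ samples per parameter of a rank-one tensor; see \citep{zhang} for the relevant covering bounds.

As in \citep{he}, a design is standardized if each predictor has mean zero and mean square one. Every positive semidefinite $\bQ$ with unit diagonal comes from such a design: take the suitably scaled columns of $\bQ^{1/2}$ and their negatives.

\subsection{Divide-and-Conquer with Validation}

Let $\widehat\cW_r$ be the $r$th extracted term, and put
\[
\cE_t=\cW^\star-\sum\nolimits_{r\le t}\widehat\cW_r,\qquad \err_t=\|\cE_t\|_F/\|\cW^\star\|_F .
\]
The loss in \eqref{eq:step} is $\|\cE_{r-1}-\cW\|_Q^2$. It equals the cross-validation error of $\cW$ when all folds have Gram operator $\bQ$, as they do for a replicated design.

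\begin{definition}[Validated Run]
A run is validated if each $\widehat\cW_r$ is a coordinate-wise minimum of \eqref{eq:step} for some $\lambda_r\ge0$, and its loss is no larger than that of some global minimizer for $\lambda_r=0$.
\end{definition}
Here a coordinate-wise minimum is a point that cannot be improved by changing one factor. The definition covers validation over the exact solution path, validation over any grid containing zero, and the fixed choice $\lambda_r=0$. Ties may be broken arbitrarily.

Write a nonzero candidate as $\sigma\cX$, with $\sigma>0$ and $\cX$ an atom. Set $b=\ip{\bQ\cE_{r-1}}{\cX}$ and $h=\|\cX\|_Q^2$. The candidate lowers the loss by the \emph{gain} $\Gamma=2\sigma b-\sigma^2h$. A coordinate-wise minimum cannot be improved by rescaling, so
\begin{equation}\label{eq:gain}
\sigma\le\frac b{h+\alpha},\qquad \Gamma\le\frac{b^2}{h+\alpha}+\frac{\alpha b^2}{(h+\alpha)^2}.
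\end{equation}
The second inequality is tight exactly when the first is. For $\lambda_r=0$ both are tight, and the global minimizers are obtained by maximizing $b^2/(h+\alpha)$. We write $\nu=1/(1+\alpha)$ for the learning rate induced by the ridge term.

\section{A Design That Amplifies Its Own Residual}\label{sec:construction}

As in lower bounds for matching pursuit \citep{klusowski}, we first prescribe a trajectory and then find a geometry that produces it. The dictionary is fixed here, so only $\bH$ may be chosen. We describe the case $N=3$. For larger $N$, append a fixed coordinate vector to every tensor in each further mode; the proofs are unchanged. Put
\[
q=1-\nu,\qquad \kappa=q^{1/4},\qquad \eta=(1-\kappa)/4,\qquad \tau_l=q^{l/2}.
\]
The run will proceed in phases $l=0,1,\dots$ that alternate between two separated boxes $\VV_0$ and $\VV_1$, whose indices are read modulo two.

\begin{lemma}\label{lem:schedule}
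Let $\bQ=\bI+\bH$ be positive semidefinite, where $\bH$ maps $\VV_0$ into $\VV_1$, maps $\VV_1$ into $\VV_0$, and vanishes on $(\VV_0\oplus\VV_1)^\perp$. Suppose that $\cZ_l,\cS_l\in\VV_l$ satisfy the following for all $l\ge0$.
\begin{itemize}
\item[(i)] $\cS_l$ is a nonzero block with weights in $[\tau_l,\tau_l/\kappa]$, and $\cZ_{l+2}=\cZ_l-\nu\cS_l$.
\item[(ii)] $\cY_l:=\cZ_l+\bH\cZ_{l+1}-\cS_l$ is separated from $\cS_l$, and $\spn{\cY_l}\le\kappa\tau_l$.
\item[(iii)] $\spn{\bH\cX}\le\eta$ for every atom $\cX$, and $\spn{\bH\cS'}\le\eta\tau_l$ for every subsum $\cS'$ of $\cS_l$.
\end{itemize}
Then every validated run for $\cW^\star=\cZ_0+\cZ_1$ extracts the terms of $\nu\cS_0$ one by one, then those of $\nu\cS_1$, and so on.
\end{lemma}

If left alone, a block $\cT$ in the residual shrinks through $\cT,q\cT,q^2\cT,\dots$. By tilting its $m$ atoms slightly during $32$ visits, we can make it leave behind any sum of $m$ small rank-one terms.

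\begin{lemma}\label{lem:write}
Let $\cT$ be a block with $m$ atoms and weights in $[1,\kappa^{-1/2}]$. Let $\cO$ be a sum of $m$ rank-one terms of norm at most $\varepsilon$, all lying in a box $\mathbb O$. Let $\FF\supset\mathbb O$ be a box separated from $\cT$, with at least $m$ further dimensions on each side. If $\mu:=m^{3/2}\varepsilon^{1/3}\le c$, there are blocks $\cB_0,\dots,\cB_{31}$, each with $m$ atoms, such that:
\begin{itemize}
\item[(a)] the weights of $\cB_n$ lie in $[q^n,q^n/\kappa]$, and $\nu\sum_n(q^n\cT-\cB_n)=\cO$;
\item[(b)] expanding the atoms writes $\cB_n-q^n\cT$ as a sum of rank-one terms of total norm at most $C\mu$, each having at least one factor in a side of $\FF$ and its remaining factors from $\cT$;
\item[(c)] the projection of $\cB_n$ onto $\mathbb O$ is a multiple of $\cO$.
\end{itemize}
\end{lemma}

\textbf{Pieces}. Fix a small $\delta$ and an integer $J$. The construction has stages $j=0,\dots,J$. Stage $j$ begins at a phase $l_j\equiv j\pmod 2$, and its \emph{window} consists of the phases $l_j+2n$ with $0\le n\le63$. The residual is made of pairwise separated \emph{pieces}, each a fixed block times a scalar coefficient. There are two kinds.
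\begin{itemize}
\item The \emph{writer} $\cT_j\in\VV_j$ has $m_j$ atoms with weights in $[1,\kappa^{-1/2}]$. It becomes active in phase $j$ if $j\le1$, and in phase $l_{j-1}+1$ otherwise. Its initial coefficient is the value of $\tau_l$ in that phase.
\item The \emph{switch} $\cC_{j,k}\in\VV_{j+1}$, for $-1\le k\le64$, is a sum of two separated atoms. It becomes active in phase $l=l_j+2k+1$, and its initial coefficient is $\kappa^{-1/2}\tau_l$.
\end{itemize}
A piece keeps its coefficient until it becomes active. From then on it is included in $\cS_l$ in every phase of its parity. Each inclusion multiplies its coefficient by $q$, apart from the correction \eqref{eq:switch} below.

Take $l_0=2$, and let $\cT_0$ and $\cT_1$ each consist of $133$ diagonal entries equal to one. Let the switches $\cC_{0,k}$ use $132$ further diagonal entries. The true coefficient $\cW^\star$ is the sum of these pieces with their initial coefficients. It has $398$ nonzero entries, all at most one. Stage $j$ creates $\cT_{j+2}$ and the $\cC_{j+1,k}$ in four steps, in which $m=m_j$ and $\tau=\tau_{l_j}$.

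\textbf{Step 1: the target}. Let $l_{j+1}$ be the first phase of parity $j+1$ with $\tau_{l_{j+1}}\le\delta^4m^{-9}\tau$, and let $p=\lfloor\log_7(m-66)\rfloor$. On unused coordinates, form the sum $\cP$ of the block in Lemma~\ref{lem:block}(c), with $\beta=\kappa^{-1/2}$, and $m-66-7^p$ diagonal atoms. Take $66$ further diagonal atoms $\cA_{-1},\dots,\cA_{64}$. Let $\mathbb O$ be the coordinate box containing all of these, and enlarge it to $\FF$ by $m$ unused coordinates on each side. Let $\FF'$ be a copy of $\FF$ on other unused coordinates, and let $\iota$ be the isometry of $\FF\oplus\FF'$ that swaps the copies. Both boxes are made part of the coordinate box $\VV_j$. Define
\[
\cT_{j+2}=\cP+\iota\cP,\qquad \cC_{j+1,k}=\cA_k+\iota\cA_k,\qquad
\tau\cO=\tau_{l_{j+1}+1}\Big(\cP+\kappa^{-1/2}\sum\nolimits_kq^k\cA_k\Big).
\]
Then $\tau(\cO+\iota\cO)$ is the sum of the new pieces with their initial coefficients, and
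\begin{equation}\label{eq:growth}
m_{j+2}=2\,(m_j-66+8^p-7^p).
\end{equation}

\textbf{Step 2: the trajectory}. The tensor $\cO$ is a sum of $m$ rank-one terms of norm at most $C\delta^4m^{-8}$. Lemma~\ref{lem:write} therefore applies to $\cT_j$ with $\mu\le C\delta^{4/3}/m$ and gives $\cB_0,\dots,\cB_{31}$. Apply it again to $q^{-32}\iota\cO$ in $\FF'$, and multiply the resulting blocks by $q^{32}$ to obtain $\cB_{32},\dots,\cB_{63}$. Put
\[
\cU_n=\tau\Big(\cT_j-\nu\sum\nolimits_{n'<n}\cB_{n'}\Big),\qquad\text{so that}\qquad \cU_{64}=\tau(q^{64}\cT_j+\cO+\iota\cO).
\]
In phase $l=l_j+2n$ of the window, the writer contributes $\cU_n$ to $\cZ_l$ and $\tau\cB_n$ to $\cS_l$. Apart from this substitution, $\cZ_l$ is the sum of the existing pieces in $\VV_l$. The new pieces exist from phase $l_j+128$ on.

\textbf{Step 3: the masks}. The design must make $\cU_n$ look like $\tau\cB_n$. Call $\FF$ the box in use if $n<32$, and $\FF'$ if $n\ge32$. Let $\cM_n^0$ be the projection of $\tau\cB_n-\cU_n$ onto the join of the box in use and the smallest box containing $\cT_j$. With $\bP$ the projection onto $\FF\oplus\FF'$, define
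\[
\cM_n=\cM_n^0-\iota\bP\cM_n^0\quad(0\le n\le63),\qquad \cM_{-1}=\cM_{64}=0 .
\]
The second term lies in the box not in use. It makes $\cM_n$ orthogonal to the new pieces, which is the reason for writing two copies.

\textbf{Step 4: the coupling}. For tensors $\cD_{-1},\dots,\cD_{64}$ in the span of the masks, let
\[
\bH_j\cX=\sum\nolimits_k\big(\ip{\cC_{j,k}}{\cX}\cD_k+\ip{\cD_k}{\cX}\cC_{j,k}\big),\qquad \bH=\sum\nolimits_{j\le J}\bH_j .
\]
Since $\bH_j$ is symmetric, the writer acts back on the switches. Put $\phi_k(n)=\ip{\cD_k}{\cU_{n+1}}$ for $0\le n\le62$, and $\phi_k(n)=0$ otherwise. For $l=l_j+2n+1$, let $\psi_k(n)$ be the coefficient of $\cC_{j,k}$ in $\cZ_l$. An active switch enters $\cS_l$ with coefficient $\psi_k(n)+\phi_k(n)$, so that
\begin{equation}\label{eq:switch}
\psi_k(n+1)=\psi_k(n)\ \ (n<k),\qquad \psi_k(n+1)=q\psi_k(n)-\nu\phi_k(n)\ \ (n\ge k).
\end{equation}
The switches deliver the masks if
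\begin{equation}\label{eq:fixed}
2\sum\nolimits_k\psi_k(n)\cD_k=\cM_n\qquad(-1\le n\le64).
\end{equation}

\section{Convergence Analysis}

This section states the lower and upper bounds. The proofs of all statements are in Appendix~\ref{app}. Lemma~\ref{lem:valid} says that the construction can be completed with an arbitrarily small perturbation of the orthogonal design.

\begin{lemma}\label{lem:valid}
If $\delta$ is small enough in terms of $\alpha$, then for every $J$ the equations \eqref{eq:fixed} have solutions for which $\|\bH\cX\|_*\le\delta\spn{\cX}$ for all $\cX$. The resulting $\bQ$ has unit diagonal, and the hypotheses of Lemma~\ref{lem:schedule} hold.
\end{lemma}

The next two lemmas limit what any design can do, and they hold for all $N\ge2$. Lemma~\ref{lem:onestep} shows that a validated step is close to a damped projection in every mode. Lemma~\ref{lem:epoch} uses this to keep the residual near a box of side $k$ until it has shrunk substantially.

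\begin{lemma}\label{lem:onestep}
Let $\delta_1\le\delta\le1/4$, let $\sigma\cX$ be a validated step from $\cE$, and put $a=\spn{\bQ\cE}$. Its gain satisfies $\Gamma\ge\nu a^2/2$ and $\Gamma\ge a\sigma/2$. Fix a mode, and let $\bP$ project onto the rank-one tensors that share the factors of $\cX$ in all other modes. Then $\|\sigma\cX-\nu\bP\bQ\cE\|_F^2\le7\delta a^2$.
\end{lemma}

\begin{lemma}\label{lem:epoch}
Suppose that $\mathrm{rank}(\cE_r)\le k$, $T\ge Ck^{N-1}\log(1/\delta)$ and $\delta_{k+T+1}\le\delta\le1/4$. Then every validated run satisfies $\|\cE_{r+T}\|_Q\le CT\sqrt\delta\,\|\cE_r\|_Q$.
\end{lemma}

In both Lemma~\ref{lem:epoch} and the recursion \eqref{eq:growth}, each gain of a power of $\delta$ raises the rank to a fixed power. This gives the two main theorems, in which $\gamma$ is an absolute constant.

\begin{theorem}\label{thm:rate}
Fix $N\ge3$, $\alpha>0$ and $R$. Let $\delta>0$ be sufficiently small, and let $t\ge1/\delta$ be an integer.
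\begin{itemize}
\item[(a)] For every $\delta$-orthogonal design and every $\cW^\star$ of rank at most $R$, every validated run has $\err_t\le t^{-c}\,\delta^{\,c\log\log t}$.
\item[(b)] There are a standardized $\delta$-orthogonal design and a $\cW^\star$ with at most $400$ nonzero entries for which every validated run has $\err_t\ge t^{-\gamma}\,\delta^{\,\gamma\log\log t}$. The design and the side lengths depend on $t$. The nonzero entries of $\cW^\star$ depend only on $\alpha$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:floor}
Fix $N\ge3$, $\alpha>0$ and $R$. Let $\rho$ be sufficiently large.
\begin{itemize}
\item[(a)] For every $\rho$-isometric design and every $\cW^\star$ of rank at most $R$, every validated run has $\err_t\le\rho^{-c\log\log\rho}$ at $t=\lfloor\sqrt\rho\rfloor$.
\item[(b)] There are a standardized $\rho$-isometric design and a $\cW^\star$ with at most $400$ nonzero entries for which every validated run has $\err_t\ge\rho^{-\gamma\log\log\rho}$ for all $t$. One nonzero entry of $\cW^\star$ is zero in every extracted term.
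\end{itemize}
\end{theorem}

In Theorem~\ref{thm:floor}(b) we have $\delta_{800}<1$, so a joint least-squares fit of rank $400$ recovers $\cW^\star$ exactly. The restriction $N\ge3$ is needed. For $N=2$, Lemma~\ref{lem:epoch} with $\delta=\rho^{-1/4}$ multiplies the rank by only $O(\log\rho)$ per application, and iterating up to rank $\rho^{1/20}$ gives the smaller error $\rho^{-c\log\rho/\log\log\rho}$.

A different tuning rule avoids the failure on these same examples, once $\delta$ is small or $\rho$ is large. It uses half of the value $\lambda_{\max}$ in \citep[Lemma 1]{he}.

\begin{proposition}\label{prop:rescue}
Let $\cW^\star$ be supported on $s$ indices in each mode, and let $\delta_{s^{N-1}+2}\le s^{-N/2}/10$. If $\widehat\cW_r$ is a global minimizer of \eqref{eq:step} with $\lambda_r=\|\bQ\cE_{r-1}\|_\infty$, then $\err_t\le2\exp(-ct/s^N)$.
\end{proposition}

\textbf{Scope}. The bounds match only up to constants in the exponent, and neither $400$ nor the large constant $\gamma$ is optimized. The lower bounds are proved for constructed designs and $\alpha>0$. We do not claim them for Gaussian designs, for validation on unequal folds, or for a solver that misses the global minimum at $\lambda_r=0$.

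\begin{thebibliography}{99}\small
\bibitem{zhou} H.~Zhou, L.~Li and H.~Zhu. Tensor regression with applications in neuroimaging data analysis. \emph{J. Amer. Statist. Assoc.}, 2013.
\bibitem{he} L.~He, K.~Chen, W.~Xu, J.~Zhou and F.~Wang. Boosted sparse and low-rank tensor regression. \emph{NeurIPS}, 2018. arXiv:1811.01158.
\bibitem{chen} K.~Chen, R.~Dong, W.~Xu and Z.~Zheng. Statistically guided divide-and-conquer for sparse factorization of large matrix. arXiv:2003.07898.
\bibitem{vandchali} M.~Alizadeh Vandchali, F.~Liao and A.~Kyrillidis. One rank at a time: cascading error dynamics in sequential learning. arXiv:2505.22602.
\bibitem{stegeman} A.~Stegeman and P.~Comon. Subtracting a best rank-1 approximation may increase tensor rank. \emph{Linear Algebra Appl.}, 2010.
\bibitem{mu} C.~Mu, D.~Hsu and D.~Goldfarb. Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors. \emph{SIAM J. Matrix Anal. Appl.}, 2015.
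\bibitem{cances} E.~Canc\`es, V.~Ehrlacher and T.~Leli\`evre. Convergence of a greedy algorithm for high-dimensional convex nonlinear problems. \emph{Math. Models Methods Appl. Sci.}, 2011.
\bibitem{devore} R.~DeVore and V.~Temlyakov. Some remarks on greedy algorithms. \emph{Adv. Comput. Math.}, 1996.
\bibitem{klusowski} J.~Klusowski and J.~Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679.
\bibitem{strassen} V.~Strassen. Gaussian elimination is not optimal. \emph{Numer. Math.}, 1969.
\bibitem{derksen} H.~Derksen. On the nuclear norm and the singular value decomposition of tensors. \emph{Found. Comput. Math.}, 2016. arXiv:1308.3860.
\bibitem{zhang} Y.~Zhang and J.~Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:block}}

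(a) Let $\cX_1,\cX_2$ be the projections of an atom $\cX$ onto separated boxes containing $\cS$ and $\cY$. By \eqref{eq:block},
\[
\ip{\cS+\cY}{\cX}\le w\|\cX_1\|_F+\spn{\cY}\|\cX_2\|_F\le w .
\]
The heaviest atoms give equality. Conversely, equality forces $\sum_{e:w_e=w}\ip{\cA_e}{\cX}=1$. These atoms are separated, so the sum has the form $\sum_ex_ey_ez_e$ for three vectors of norm at most one. It equals one only if $\cX$ is one of these atoms.

(b) Write $\cA_e=\mathbf u_e\circ\mathbf z_e$, where $\mathbf z_e$ collects the other two modes. We claim that the $\mathbf z_e$ are orthonormal. Suppose that $\theta=\ip{\mathbf z_e}{\mathbf z_{e'}}\ne0$ for some $e\ne e'$. Then $\mathbf u_e\perp\mathbf u_{e'}$, and the atom proportional to $(\mathbf u_e+\theta\mathbf u_{e'})\circ\mathbf z_e$ makes the sum in \eqref{eq:block} at least $\sqrt{1+\theta^2}$, a contradiction.

Now take an atom $\mathbf u\circ\mathbf z$, and split $\mathbf u=\mathbf u'+\mathbf u''$ along the span of the $\mathbf u_e$ and its orthogonal complement. By \eqref{eq:block} and Cauchy--Schwarz,
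\[
\sum\nolimits_e|\ip{(\mathbf u_e+x\mathbf f_e)\circ\mathbf z_e}{\mathbf u\circ\mathbf z}|\le\|\mathbf u'\|_2+|x|\,\|\mathbf u''\|_2\le\sqrt{1+x^2}.
\]
Atoms that were separated remain so.

(c) The $2^p\times2^p$ matrix multiplication tensor has the $8^p$ atoms $\mathbf e_{ij}\circ\mathbf e_{jk}\circ\mathbf e_{ki}$. They satisfy \eqref{eq:block}, because the trace of a product of three matrices is at most the product of their Frobenius norms. For $p=1$, Strassen's identity has seven terms of norm at most $2\sqrt2$. Its $p$th Kronecker power has $7^p$ terms of norm at most $7^p$. Scaling the coordinates of each mode by generic numbers in $[1,\beta^{1/3}]$ makes all the weights distinct. \qed

\subsection{Proof of Lemma~\ref{lem:schedule}}

We use induction on the steps. During phase $l$ the residual is $\cE=\cZ_l+\cZ_{l+1}-\nu\cS'$, where $\cS'$ is the subsum of $\cS_l$ already visited. Let $\cS''=\cS_l-\cS'\ne0$ have largest weight $w\ge\tau_l$.

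The component of $\bQ\cE$ in $\VV_l$ is $\cS''+q\cS'+\cY_l$. The weights of $q\cS'$ are below $\tau_l$. By Lemma~\ref{lem:block}(a), this component has spectral norm $w$, attained exactly at the heaviest atoms of $\cS''$. The component in $\VV_{l+1}$ is
\[
\cZ_{l+1}+\bH(\cZ_{l+2}+\nu\cS'')=\cS_{l+1}+\cY_{l+1}+\nu\bH\cS'' ,
\]
and its spectral norm is at most $(\kappa+\eta)\tau_l\le(1-3\eta)w$.

Consider an atom whose projection onto $\VV_l$ has norm $1-s$. Its projection onto $\VV_{l+1}$ has norm at most $s$. In the notation of \eqref{eq:gain},
\[
b\le(1-3\eta s)w,\qquad h\ge1-2\eta s,\qquad h+\alpha\ge(1-2\eta s)/\nu .
\]
For $b>0$ it follows that $b^2/(h+\alpha)\le\nu w^2$ and $b^2/(h+\alpha)^2\le\nu^2w^2$. Equality in either requires $s=0$, in which case $h=1$, and then it holds exactly at the heaviest atoms $\cA$ of $\cS''$. The global minimizers for $\lambda_r=0$ are therefore the tensors $\nu w\cA$. By \eqref{eq:gain}, every other coordinate-wise minimum, for any $\lambda_r$, has a strictly smaller gain. \qed

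\subsection{Proof of Lemma~\ref{lem:write}}

Write $\cT=\sum_ew_e\,\mathbf u_e^{(1)}\circ\mathbf u_e^{(2)}\circ\mathbf u_e^{(3)}$ and
\[
\cO=\varepsilon m^{3/2}\sum\nolimits_ew_e\,\mathbf a_e^{(1)}\circ\mathbf a_e^{(2)}\circ\mathbf a_e^{(3)},\qquad\|\mathbf a_e^{(i)}\|_2\le m^{-1/2}.
\]
The matrix $\mathbf A_i$ with columns $\mathbf a_e^{(i)}$ is a contraction. We use the standard fact that a contraction is the midpoint of two isometries. Choose $\bar{\mathbf A}_i$ with columns in the $i$th side of $\FF$, orthogonal to the $i$th side of $\mathbb O$, such that $\bar{\mathbf A}_i^{\mathrm T}\bar{\mathbf A}_i=\bI-\mathbf A_i^{\mathrm T}\mathbf A_i$. Both matrices $\mathbf A_i\pm\bar{\mathbf A}_i$ have orthonormal columns. Index the eight choices of three signs by $g=0,\dots,7$, and call the columns $\mathbf f_{g,e}^{(i)}$. The tensors $\mathcal F_g=\sum_ew_e\,\mathbf f_{g,e}^{(1)}\circ\mathbf f_{g,e}^{(2)}\circ\mathbf f_{g,e}^{(3)}$ have average $\cO/(\varepsilon m^{3/2})$. Each of them also projects onto $\mathbb O$ as this same tensor.

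Write $n=4g+b_1+2b_2$ with $b_1,b_2\in\{0,1\}$. For $i=1,2$, put $\xi_i=q^i$ if $b_i=0$ and $\xi_i=-1$ if $b_i=1$. Put $\xi_3=\xi_1\xi_2$. Define
\[
\cB_n=q^n\sum\nolimits_ew_e\,\mathbf v_e^{(1)}\circ\mathbf v_e^{(2)}\circ\mathbf v_e^{(3)},\qquad
\mathbf v_e^{(i)}=\mathbf u_e^{(i)}-x_g\xi_i\mathbf f_{g,e}^{(i)} .
\]
Under the product weights $q^{b_1}q^{2b_2}$, the variables $\xi_1$ and $\xi_2$ are independent with mean zero. Hence each $\xi_i$, and each product of two distinct $\xi_i$, has weighted sum zero. The product $\xi_1\xi_2\xi_3$ has weighted sum $\omega=(q^2+q)(q^4+q^2)$. Therefore
\[
\nu\sum\nolimits_{n=4g}^{4g+3}(q^n\cT-\cB_n)=\nu\omega q^{4g}x_g^3\,\mathcal F_g .
\]
Choose $x_g>0$ so that the coefficient on the right is $\varepsilon m^{3/2}/8$. Summing over $g$ gives the identity in (a). Since $x_g\le C\mu/m$, expanding the products gives (b) and (c). Three applications of Lemma~\ref{lem:block}(b) show that $\cB_n$ is a block, and its weights lie in the stated range when $\mu$ is small. \qed

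\subsection{Proof of Lemma~\ref{lem:valid}}

All constants here depend only on $\alpha$. For small $\delta$ we have $l_{j+1}\ge l_j+200$, so the stages do not overlap in time.

\emph{Solving \eqref{eq:fixed}.} By Lemma~\ref{lem:write}(b), $\|\cM_n\|_*\le C\delta^{4/3}\tau/m$ and $\spn{\cU_n}\le C\tau$. Consider the ball $\sum_k\|\cD_k\|_*\le\delta/m$ of tuples in the span of the masks. By \eqref{eq:switch}, the $66\times66$ matrix $(\psi_k(n))_{-1\le n,k\le64}$ is an affine function of the tuple. On the ball,
\begin{equation}\label{eq:psi}
|\phi_k(n)|\le C\delta\tau,\qquad \psi_k(n)=\kappa^{-1/2}\tau_{l_j+1}\min(q^n,q^k)+O(\delta\tau).
\end{equation}
The matrix $(\min(q^n,q^k))$ is a Brownian covariance matrix at distinct positive times, so it is invertible. Freeze $\psi$ at a tuple in the ball and solve the linear system \eqref{eq:fixed}. For small $\delta$, the solution depends continuously on the tuple and has total nuclear norm at most $C\delta^{4/3}/m\le\delta/m$. Brouwer's theorem gives a fixed point.

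\emph{The size of $\bH$.} Since $\|\cC_{j,k}\|_*\le2$, we have $\|\bH_j\cX\|_*\le4\delta\spn{\cX}/m_j$. By \eqref{eq:growth}, $m_j\ge132+2^{\lfloor j/2\rfloor}$, so $\sum_j1/m_j<1/4$. This proves the stated bound. It implies $\|\bH\|_{\mathrm{op}}\le\delta$ and condition (iii). The diagonal of $\bH$ vanishes because $\bH$ only couples two disjoint coordinate boxes.

\emph{The action of the switches on the writer.} We claim that $\sum_k\ip{\cC_{j,k}}{\cZ_{l+1}}\cD_k$ equals $\cM_n$ when $l=l_j+2n$ is in the window, and vanishes for all other $l\equiv j$. Once the switches exist, $\ip{\cC_{j,k}}{\cZ_{l+1}}=2\psi_k(n)$. Indeed, the other pieces are separated from the switches, and each tilt term of a later stage has a factor on newer coordinates. For $-1\le n\le64$ the claim is then \eqref{eq:fixed}. For $n<-1$ we have $\psi(n)=\psi(-1)$, and for $n>64$ we have $\psi(n)=q^{n-64}\psi(64)$, so the sum vanishes. While the switches are being written, Lemma~\ref{lem:write}(c) shows that $(\ip{\cC_{j,k}}{\cZ_{l+1}})_k$ is a multiple of $\psi(-1)$. Before that, this vector is zero. The claim follows.

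\emph{The action of the writer on the switches.} We claim that the masks of stage $j$ are orthogonal to $\cZ_l$ for $l\le l_j$ and for $l\ge l_j+128$. Every term of a mask has a factor in a side of $\FF$ or $\FF'$, and $\cZ_l$ does not use these coordinates when $l\le l_j$.

For $l\ge l_j+128$, the tensor $\cZ_l$ is a sum of pieces and of tilt terms from later stages. Those tilt terms, and the pieces of later stages, have a factor on coordinates that the masks do not use. The older pieces do not use the coordinates of $\FF$ or $\FF'$. The pieces created in stage $j$ lie in $\FF\oplus\FF'$ and are fixed by $\iota$, whereas $\iota\bP\cM_n=-\bP\cM_n$. This proves the claim. Inside the window, all pieces other than the writer are separated from the masks. Hence $\ip{\cD_k}{\cZ_{l+1}}=\phi_k(n)$ for every $l=l_j+2n+1$.

\emph{Conditions (i) and (ii).} The recursion $\cZ_{l+2}=\cZ_l-\nu\cS_l$ holds by construction. By the two claims, $\cZ_l+\bH\cZ_{l+1}$ is a separated sum of the following parts.
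\begin{itemize}
\item The active writers, with $\tau\cB_n$ in place of the current writer during its window. Their weights lie in $[\tau_l,\tau_l/\kappa]$.
\item The active switches. By \eqref{eq:switch} and \eqref{eq:psi}, their weights are $\kappa^{-1/2}\tau_l(1+O(\delta))$, which lie in the same interval.
\item The pieces that are not yet active. Their spectral norms are at most $\kappa^{-1/2}\tau_{l+2}+C\delta\tau_l\le\kappa\tau_l$.
\item During a window, a tensor in the box not in use. Its norm is at most $C\delta\tau\le\kappa\tau_l$.
\end{itemize}
The first two parts form $\cS_l$, and the last two form $\cY_l$. \qed

\subsection{Proof of Lemma~\ref{lem:onestep}}

If $a=0$, the step is zero and there is nothing to prove. Otherwise, a global minimizer for $\lambda_r=0$ has $b^2/(h+\alpha)\ge\nu a^2/(1+\delta)$ and attains equality in \eqref{eq:gain}. Since $\alpha\nu=1-\nu$, the validated step satisfies
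\[
\Gamma\ge\frac{\nu a^2}{1+\delta}\Big(1+\frac{1-\nu}{1+\delta}\Big)\ge(2\nu-\nu^2-2\delta)a^2,\qquad
\sigma\le\frac{\nu a}{1-\delta}\le(1+2\delta)\nu a .
\]
In particular $\Gamma\ge\nu a^2/(1+\delta)$, which gives both lower bounds on $\Gamma$. From now on $b$ refers to the validated step. As $\Gamma\le2\sigma b-\sigma^2+4\delta a^2$, we get
\[
(a-\sigma)^2+2\sigma(a-b)\le(1-\nu)^2a^2+6\delta a^2 .
\]
Expand $a-\sigma=(1-\nu)a+(\nu a-\sigma)$. The cross term is at least $-\delta a^2$, so $(\nu a-\sigma)^2+2\sigma(a-b)\le7\delta a^2$. Finally, $\bP\bQ\cE$ has rank at most one and hence norm at most $a$. Thus
\[
\|\sigma\cX-\nu\bP\bQ\cE\|_F^2\le\sigma^2-2\nu\sigma b+\nu^2a^2=(\nu a-\sigma)^2+2\nu\sigma(a-b)\le7\delta a^2 .\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:epoch}}

Take $r=0$. The loss never increases, so we may assume $T\sqrt\delta\le1/2$. For $i\le T$ the rank of $\cE_i$ is at most $k+T$. Hence $\|\cE_i\|_Q$ and $\|\cE_i\|_F$ are comparable, and polarization gives $\spn{\bH\cE_i}\le\delta\|\cE_i\|_F$.

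The tensor $\cE_0$ lies in a box whose sides have dimension at most $k$. Let $\Pi$ project onto this box, and let $\Pi_n^\perp$ project mode $n$ onto the orthogonal complement of the $n$th side. Lemma~\ref{lem:onestep}, applied in mode $n$, gives
\[
\|\cE_{i+1}-(\bI-\nu\bP)\cE_i\|_F\le C\sqrt\delta\,\|\cE_0\|_F .
\]
The contraction $\bI-\nu\bP$ acts on the other modes, so it commutes with $\Pi_n^\perp$. Summing over steps and modes, we obtain $\|\cE_i-\Pi\cE_i\|_F\le\beta:=CT\sqrt\delta\,\|\cE_0\|_F$ for all $i\le T$.

If $\|\cE_i\|_F\le2\beta$ for some $i\le T$, the lemma follows from monotonicity of the loss. Otherwise $\|\Pi\cE_i\|_F\ge\|\cE_i\|_F/2$ throughout. The box has at most $k^{N-1}$ fibers, and the largest fiber of $\Pi\cE_i$ gives
\[
\spn{\bQ\cE_i}\ge\big(\tfrac12k^{-(N-1)/2}-\delta\big)\|\cE_i\|_F\ge\tfrac14k^{-(N-1)/2}\|\cE_i\|_F ,
\]
where we used $\delta\le1/(4T^2)$. By Lemma~\ref{lem:onestep}, each step multiplies the loss by at most $1-ck^{1-N}$. After $T$ steps the loss is at most $\delta\|\cE_0\|_Q^2$. \qed

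\subsection{Proof of Theorem~\ref{thm:rate}}

(a) Let $k_0=\lceil C\log(1/\delta)\rceil\ge R$ and $k_{j+1}=k_j^{N+2}$. Apply Lemma~\ref{lem:epoch} successively with $k=k_j$ and $T=k_j^N$. We have $k_j+T+1\le k_{j+1}$ and $CT\le k_{j+1}/k_j$. Let $J$ be the largest index with $k_J\le t$. The factors telescope, and so
\begin{equation}\label{eq:upper}
\|\cE_t\|_Q\le t\,\delta^{J/2}\|\cE_0\|_Q,\qquad J\ge\log_{N+2}\frac{\log t}{\log k_0}-1\ge c\log\log t .
\end{equation}
The last step uses that $\delta$ is small and $t\ge1/\delta$. Of the design, \eqref{eq:upper} requires only $\delta_t\le\delta$.

For a second bound we adapt the argument of DeVore and Temlyakov \citep{devore}. Put $L_r=\|\cE_r\|_Q^2$ and $B_r=\|\cW^\star\|_*+\sum_{i\le r}\|\widehat\cW_i\|_F$. By duality, $\spn{\bQ\cE_r}\ge L_r/B_r$. With $x=\|\widehat\cW_{r+1}\|_F/B_r$, Lemma~\ref{lem:onestep} gives $L_{r+1}\le(1-x/2)L_r$, while $B_{r+1}=(1+x)B_r$. Hence $L_r\sqrt{B_r}$ is nonincreasing. Also $B_0^2\le R^N\|\cW^\star\|_F^2\le CL_0$. The other bound in Lemma~\ref{lem:onestep} now gives
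\[
L_r-L_{r+1}\ge\nu L_r^2/(2B_r^2)\ge cL_0\,(L_r/L_0)^6 ,
\]
so $\|\cE_t\|_Q\le Ct^{-1/10}\|\cE_0\|_Q$. Taking the geometric mean of this bound and \eqref{eq:upper}, with weights $19/20$ and $1/20$, yields $\err_t\le Ct^{-9/200}\delta^{J/40}$. This proves (a).

(b) In \eqref{eq:growth} we have $m_j/14\le7^p\le m_j-66$. With $\theta=\log_78>1.06$, it follows that $(m_j/14)^\theta\le m_{j+2}\le m_j^2$. Since $m_j\to\infty$, the inequality $\log m_{j+2}\ge1.05\log m_j$ holds from an absolute index on. Let $J$ be the first index with $m_J\ge t$. Then $J\le C\log\log t$ and $\sum_{j\le J}\log m_j\le C\log t$, with absolute constants. Step 1 gives $\tau_{l_{j+1}}\ge\delta^5m_j^{-9}\tau_{l_j}$ when $\delta\le q$. Therefore
\begin{equation}\label{eq:lower}
m_J^{-9}\,\tau_{l_J}\ge t^{-C}\delta^{\,C\log\log t},
\end{equation}
where $C$ is absolute.

By Lemmas~\ref{lem:schedule} and~\ref{lem:valid}, every validated run follows the prescribed phases. Phase $l_J$ alone has at least $m_J\ge t$ steps, so step $t$ occurs no later than that phase. Consider a diagonal entry in the support of $\cT_0$. Tilt terms vanish there, so the residual in this entry starts at one and is multiplied by $q$ once in each even phase. Thus $\|\cE_t\|_F\ge q\tau_{l_J}$. Since $\|\cW^\star\|_F\le20$, the claim follows from \eqref{eq:lower}. \qed

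\subsection{Proof of Theorem~\ref{thm:floor}}

(a) Apply \eqref{eq:upper} with $\delta=\rho^{-1/4}$ and $t=\lfloor\sqrt\rho\rfloor$. Since $\delta_{R+t}\le1/4$, the bound transfers to the Frobenius norm.

(b) Use the construction with $\delta=1/(2\sqrt\rho)$, and let $J$ be the first index with $m=m_J\ge8\rho$. We change the last stage in three ways.
\begin{itemize}
\item The target $\cO$ is a diagonal tensor with $m$ entries equal to $\delta^4m^{-9}$. Put $\cK=\tau(\cO+\iota\cO)$ and $\bar\cK=\cK/\|\cK\|_F$.
\item We take a diagonal atom $\cA\in\VV_{J+1}$ on unused coordinates and add $\|\cK\|_F\cA$ to $\cW^\star$. We add to $\bH$ the operator $\bH'\cX=-\ip{\cA}{\cX}\bar\cK-\ip{\bar\cK}{\cX}\cA$. Neither $\cK$ nor $\cA$ ever becomes active.
\item In Step 3 we project $\tau\cB_n-\cU_n+\cK$ in place of $\tau\cB_n-\cU_n$.
\end{itemize}
The masks keep their norm bound and their orthogonality properties. The fixed point and the two claims in the proof of Lemma~\ref{lem:valid} are therefore unchanged.

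The operator $\sum_j\bH_j$ has norm at most $\delta$ and annihilates $\cA$ and $\cK$. On the span of these two tensors, $\bQ$ has eigenvalues $0$ and $2$. Hence $\bQ$ is positive semidefinite, and its diagonal is still one. The first unfolding of $\bar\cK$ has $2m$ equal singular values. So $|\ip{\bar\cK}{\cX}|\le\sqrt{k/(2m)}\,\|\cX\|_F$ whenever $\mathrm{rank}(\cX)\le k$, and
\[
\delta_k\le\delta+2\sqrt{k/(2m)}\le\sqrt{k/\rho}.
\]

It remains to check the effect of $\bH'$ in Lemma~\ref{lem:schedule}. For (iii), atoms satisfy $\spn{\bH'\cX}\le2/\sqrt{2m}\le\delta$. A subsum $\cS'$ of $\cS_l$ is orthogonal to $\cA$. It is also orthogonal to $\bar\cK$, except in the last window, where Lemma~\ref{lem:write}(b) gives $|\ip{\bar\cK}{\cS'}|\le C\delta\tau$.

For (ii), first let $l\equiv J$, so that $\bH'\cZ_{l+1}=-\cK$. Before the last window, this tensor is separated from all pieces and has norm at most $\delta\tau$. During the window, the mask cancels its half in the box in use, and the other half joins the small tensor in the box not in use. After the window, it cancels the copy of $\cK$ that has been written into $\cZ_l$.

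Now let $l\equiv J+1$. The coefficient of $\cA$ in $\cZ_l+\bH\cZ_{l+1}$ is $\|\cK\|_F-\ip{\bar\cK}{\cZ_{l+1}}$. Its absolute value is at most $C\delta\tau\le\kappa\tau_l$ until the window ends, and it is zero afterwards.

Thus Lemma~\ref{lem:schedule} applies in every phase, and no extracted term touches the entry $\cA$. For all $t$, we obtain $\err_t\ge\|\cK\|_F/20\ge\delta^4m_J^{-9}\tau_{l_J}/20$. By \eqref{eq:lower}, with $8\rho$ in place of $t$, this is at least $\rho^{-\gamma\log\log\rho}$. \qed

\subsection{Proof of Proposition~\ref{prop:rescue}}

Put $\delta=s^{-N/2}/10$. Suppose inductively that $\cE=\cE_{r-1}\ne0$ is supported on the given indices. Its rank is then at most $s^{N-1}$, and
\[
\lambda_r\ge\|\cE\|_Q^2/\|\cE\|_1\ge9\delta\|\cE\|_F .
\]
Single out any mode and write $\widehat\cW_r=\mathbf u\circ\mathbf z$ with $\|\mathbf z\|_F=1$. If $u_i\ne0$ at an index $i$ outside the support, stationarity in $u_i$ gives
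\[
\lambda_r\le\lambda_r\|\mathbf z\|_1+2(1+\alpha)|u_i|=2|\ip{\bH\cE_r}{\mathbf e_i\circ\mathbf z}|\le2\delta\|\cE_r\|_F\le4\delta\|\cE\|_F ,
\]
a contradiction. So $\cE_r$ is supported on the same indices.

Now compare $\widehat\cW_r$ with the best multiple of the coordinate atom at which $|\bQ\cE|$ is largest. The objective in \eqref{eq:step}, and hence the loss, falls below $\|\cE\|_Q^2$ by at least $\lambda_r^2/(4(2+\alpha))\ge cs^{-N}\|\cE\|_Q^2$. Iterating and returning to the Frobenius norm proves the claim. \qed

\end{document}
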